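\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}_2^{\ell}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Short Proof of Efficiency for Kernel Ridge Regression Imputation under Item Nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression gives a nonparametric way of imputing missing responses. We give an elementary proof of the theorem of Wang and Kim that the imputed mean is asymptotically linear and efficient when a Sobolev kernel of order $\ell$ is used with penalty $\lambda\asymp n^{1-\ell}$. The proof consists of two Hilbert space identities and two second moment bounds. It covers the Sobolev kernel on an interval and its tensor products in every dimension. For isotropic Sobolev spaces in dimension two or more, we show that the statement is false with this penalty, and the same proof establishes it with a corrected one.
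\end{abstract}

\section{Introduction}

When some responses in a sample are missing, it is common to replace them by regression predictions and to average the completed data. Inference for this average requires a linearization that accounts for the error in the predictions. Cheng (1994) obtained one for kernel smoothing, and Han and Ding (2026) give a recent account for series regression. Wang and Kim (2021a, Theorem 1) stated the corresponding result for kernel ridge regression (KRR). Their argument uses an adaptation of a lemma of Zhang et al.\ (2013) and a Taylor expansion of a matrix inverse. It leaves a remainder $O_p\{\lambda/n+(\gamma/n)^{1/2}\}$, where $\gamma$ is the effective dimension. With their penalty $\gamma\asymp n^{1/2}$, so this bound is $O_p(n^{-1/4})$, whereas $o_p(n^{-1/2})$ is needed. A sequel (Wang and Kim, 2021b) also states an efficiency result; we have not examined its proof.

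The closest other work is that of Hirshberg et al.\ (2019, Theorem 2). They identify an averaged KRR fit with a minimax weighting estimator and prove efficiency for fixed $\lambda$, under additional smoothness conditions. They bound the bias and the noise separately, using concentration inequalities, uniform bounds on eigenfunctions, and the empirical process analysis of Hirshberg and Wager (2021). Mou et al.\ (2023) obtain risk bounds for a sample-splitting version, and Bruns-Smith et al.\ (2023) relate these estimators to augmented weighting.

In this paper, we prove the linearization in three short steps. First, a single penalized loss of the implied weights bounds both the bias and the noise. Second, the Pythagorean theorem splits this loss into an approximation error and a sampling error. Third, the sampling error is bounded by the Cauchy--Schwarz and Markov inequalities. We need no exponential inequality, no empirical process theory, and no convergence rate for the regression estimator.

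Several ingredients are borrowed. The weighting representation is that of Hirshberg et al.\ (2019). Hirshberg and Wager (2021) showed that such weights can be consistent without smoothness of the propensity score. Comparing empirical and population norms through the effective dimension is standard (Caponnetto and De Vito, 2007; Zhang et al., 2013). The simplification comes from using one loss for both error terms, and from comparing the norms at an auxiliary penalty larger than the one in the estimator.

Section 2 fixes the setting, and Section 3 states the main theorem. Section 4 shows why the penalty has to be corrected for isotropic spaces. Section 5 concludes, and the proofs are in the Appendix.

\section{Proposed Approach}

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, where $X$ has an arbitrary law $P$ on $[0,1]^d$ and $y_i$ is seen only when $\delta_i=1$. Responses are missing at random, that is, $Y$ and $\delta$ are independent given $X$. Write $\theta=\E Y$, $m(x)=\E(Y\mid X=x)$ and $\pi(x)=\E(\delta\mid X=x)$, and let $\Pn$ denote the sample average. For a reproducing kernel Hilbert space $\HH$ with kernel $K$ and a penalty $\lambda>0$, the KRR fit and the imputation estimator are
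\[
\wh m=\argmin_{f\in\HH}\Big[\sum_{i=1}^n\delta_i\{y_i-f(x_i)\}^2+\lambda\|f\|_\HH^2\Big],
\qquad
\wh\theta_I=\Pn\{\delta y+(1-\delta)\wh m\}.
\]
The aim is to compare $\wh\theta_I$ with
\[
\wt\theta_I=\Pn\{m+\delta(y-m)/\pi\}.
\]

Let $\ell\ge1$ be an integer. The isotropic Sobolev space $\WW([0,1]^d)$ consists of the functions whose derivatives of total order at most $\ell$ are square integrable. We allow any Hilbert norm equivalent to the usual one. For $d=1$ this includes the norm of Wang and Kim (2021a),
\[
\|f\|_\HH^2=\sum_{q=0}^{\ell-1}\Big(\int_0^1f^{(q)}\Big)^2+\int_0^1(f^{(\ell)})^2 .
\]
They define a kernel only for $d=1$, although one of their assumptions refers to general $d$. We therefore treat both usual extensions: the isotropic space with $\ell>d/2$, and the tensor product space, whose kernel is the product of $d$ univariate kernels. All these spaces have continuous kernels and contain the polynomials, so they are dense in $L^2(P)$.

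\section{Main Theory}

We use Mercer's theorem in the following form (see Steinwart and Christmann, 2008, Section 4.5).

\begin{lemma}[Mercer's theorem]\label{mercer}
Let $K$ be continuous and $\HH$ dense in $L^2(P)$. The integral operator of $K$ on $L^2(P)$ has eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $\phi_j\in\HH$. If $f\in\HH$ and $f_j=\int f\phi_j\,dP$, then $f=\sum_jf_j\phi_j$ at every point of the support of $P$, and $\sum_jf_j^2/\mu_j\le\|f\|_\HH^2$.
\end{lemma}

The assumptions are those of Wang and Kim (2021a). Their variance bound, stated for each $x$, is understood conditionally, as in Zhang et al.\ (2013).
\begin{description}
\item[{[A1]}] There are $k\ge2$ and $\rho<\infty$ with $\E\phi_j(X)^{2k}\le\rho^{2k}$ for every $j$.
\item[{[A2]}] $m\in\HH$, and $V(Y\mid X=x)\le\sigma_0^2<\infty$ for every $x$.
\item[{[A3]}] $\pi(x)\ge c>0$ for every $x$.
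\item[{[A4]}] $d/\ell<2$.
\end{description}

\begin{theorem}\label{main}
Assume {\rm[A1]--[A3]} and one of the following.
\begin{enumerate}
\item[(a)] $\HH$ is $\WW([0,1])$ or a tensor product of $d$ copies of it, and $\lambda\asymp n^{1-\ell}$.
\item[(b)] $\HH=\WW([0,1]^d)$, {\rm[A4]} holds, $\lambda=O(1)$, and $\lambda n^{\ell/d-1/2}\to\infty$.
\end{enumerate}
Then
\begin{equation}\label{lin}
\sqrt n(\wh\theta_I-\wt\theta_I)=o_p(1).
\end{equation}
Moreover, $\sqrt n(\wt\theta_I-\theta)$ and $\sqrt n(\wh\theta_I-\theta)$ converge in law to $N(0,\sigma^2)$, where
\[
\sigma^2=V\{\E(Y\mid X)\}+\E\{V(Y\mid X)/\pi(X)\}.
\]
\end{theorem}

Case (a) with $d=1$ is the theorem of Wang and Kim for the kernel they define. It is also contained in case (b), which allows a wider range of penalties. The variance $\sigma^2$ is the semiparametric efficiency bound of Robins et al.\ (1994). The covariates need not have a density, and $\pi$ need not be smooth. The proof is in Appendix A.

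\section{A Counterexample}

For isotropic spaces with $d\ge2$, the penalty $n^{1-\ell}$ lies outside the range in case (b). The next result shows that no proof can cover it.

\begin{theorem}\label{counter}
Let $\HH=\WW([0,1]^d)$ with $\ell>d/2$. Let $X$, $\delta$ and $Y$ be independent and uniform on $[0,1]^d$, $\{0,1\}$ and $\{-1,1\}$, respectively. If $\lambda=O(n^{1-2\ell/d})$, then \eqref{lin} fails. In this example {\rm[A2]--[A4]} hold, and {\rm[A1]} holds for the equivalent norm
\begin{equation}\label{pure}
\|f\|_\HH^2=\int f^2+\sum_{a=1}^d\int(\partial_a^\ell f)^2 .
\end{equation}
\end{theorem}

When $d\ge2$ we have $n^{1-\ell}\le n^{1-2\ell/d}$. Hence, for every such $d$ and every $\ell>d/2$, [A1]--[A4] and $\lambda\asymp n^{1-\ell}$ do not imply \eqref{lin} in the isotropic space. With so small a penalty, each prediction retains the noise of a few nearby respondents. The same effect makes kernel interpolation inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022) and matching with a fixed number of neighbors inefficient (Abadie and Imbens, 2006). The proof is in Appendix B, and it plays no part in that of Theorem \ref{main}.

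\section{Discussion}

Sobolev smoothness enters the proof of Theorem \ref{main} only through the eigenvalue condition \eqref{tail} below. The conclusion therefore holds for every continuous kernel with $\HH$ dense in $L^2(P)$, provided that [A1]--[A3] and \eqref{tail} hold and $\lambda=O(1)$. For $\lambda\asymp1$, condition \eqref{tail} is automatic because the eigenvalues are summable.

We have not treated isotropic penalties between the orders $n^{1-2\ell/d}$ and $n^{1/2-\ell/d}$, penalties chosen from the data, or variance estimation.

\section*{Appendix}

Constants $C$ do not depend on $n$ and may change from line to line. We use the Bramble--Hilbert inequality (Brenner and Scott, 2008, Chapter 4). Let $\ell>d/2$, let $f\in\HH=\WW([0,1]^d)$, and let $Q\subset[0,1]^d$ be a cube of side $s$. If $p$ is the $L^2(Q,dx)$ projection of $f$ on the polynomials of degree less than $\ell$, then
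\begin{equation}\label{BH}
\sup_Q|f-p|\le Cs^{\ell-d/2}\|f\|_\HH .
\end{equation}

\subsection*{A. Proof of Theorem \ref{main}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We first record the eigenvalue decay of Sobolev kernels. The argument is the classical one by piecewise polynomials (cf.\ Birman and Solomjak, 1967), and we include it so that no condition on $P$ is needed. Put $\beta_J=\sum_{j>J}\mu_j$.

\begin{lemma}\label{decay}
In either case of Theorem \ref{main}, there are integers $J=J_n\ge1$ such that
\begin{equation}\label{tail}
J=o(n^{1/2}),\qquad \beta_J=o(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $K=K'+K''$, where both kernels are continuous and positive semidefinite and $K'$ has rank at most $J$. By the min-max principle, $\mu_{J+j}$ is at most the $j$th eigenvalue of $K''$. Hence $\beta_J\le\int K''(x,x)\,dP(x)$.

For the isotropic space, divide $[0,1]^d$ into $2^{kd}$ equal cubes. Let $\HH_k$ consist of the $f\in\HH$ whose projection $p$ in \eqref{BH} is zero on each cube. This closed subspace has codimension at most $C2^{kd}$. The value of its kernel at $(x,x)$ is $\sup\{f(x)^2:f\in\HH_k,\ \|f\|_\HH\le1\}$, which is at most $C2^{-k(2\ell-d)}$ by \eqref{BH}. Thus $\beta_J\le CJ^{1-2\ell/d}$. Taking $J=\lceil\eta_nn^{1/2}\rceil$, with $\eta_n\to0$ slowly enough, proves case (b), and hence case (a) for $d=1$.

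For tensor products, take the univariate spaces $\HH_{-1}=\WW([0,1])\supset\HH_0\supset\HH_1\supset\cdots$, whose intersection is $\{0\}$. The kernel $K_k$ of $\HH_{k-1}\ominus\HH_k$ has rank at most $C2^k$ and diagonal at most $C2^{-k(2\ell-1)}$. The product kernel is the sum of all $K_{k_1}\otimes\dots\otimes K_{k_d}$. The terms with $k_1+\dots+k_d\le L$ have total rank at most $J=\lceil C(L+1)^d2^L\rceil$. The diagonals of the others sum to at most $C(L+1)^d2^{-L(2\ell-1)}$. Take $2^L\asymp n^\alpha$ with $(\ell-1)/(2\ell-1)<\alpha<1/2$.
\end{proof}

We now prove the theorem. In both cases $\lambda=O(1)$. Write $\nu=\lambda/n$, $\varepsilon=y-m$ and $r=1/\pi-1$, and define
\[
\langle f,g\rangle_n=\Pn(\delta fg)+\nu\langle f,g\rangle_\HH,
\qquad
D(g)=\Pn\{\delta(g-r)^2\}+\nu\|g\|_\HH^2 .
\]
The norm $\|\cdot\|_n$ of this inner product is equivalent to $\|\cdot\|_\HH$ for each sample. So there is a unique $\wh g\in\HH$ with
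\[
\langle\wh g,f\rangle_n=\Pn\{(1-\delta)f\}\qquad(f\in\HH),
\]
and it depends only on the design $\mathcal D=(x_i,\delta_i)_{i\le n}$.

\medskip\noindent\textbf{Step 1: one loss bounds the remainder.}
The normal equations for $\wh m$ read $\langle\wh m-m,f\rangle_n=\Pn(\delta\varepsilon f)-\nu\langle m,f\rangle_\HH$. Taking $f=\wh g$ gives
\[
\wh\theta_I-\wt\theta_I
=\Pn\{(1-\delta)(\wh m-m)\}-\Pn(\delta r\varepsilon)
=\Pn\{\delta(\wh g-r)\varepsilon\}-\nu\langle m,\wh g\rangle_\HH .
\]
Given $\mathcal D$, the $\varepsilon_i$ are independent, with mean zero and variance at most $\sigma_0^2$. Therefore
\begin{equation}\label{one}
n\,\E\{(\wh\theta_I-\wt\theta_I)^2\mid\mathcal D\}\le(\sigma_0^2+\lambda\|m\|_\HH^2)\,D(\wh g).
\end{equation}
By the conditional Markov inequality, \eqref{lin} follows once $D(\wh g)=o_p(1)$.

\medskip\noindent\textbf{Step 2: the loss splits in two.}
The minimizer $g^*$ of $D$ over $\HH$ satisfies $\langle g^*,f\rangle_n=\Pn(\delta rf)$. Hence $\langle\wh g-g^*,f\rangle_n=\Pn(\xi f)$, where $\xi=1-\delta/\pi$. By the Pythagorean theorem,
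\begin{equation}\label{two}
D(\wh g)=D(g^*)+Z^2,\qquad Z=\|\wh g-g^*\|_n=\sup_{f\ne0}\frac{|\Pn(\xi f)|}{\|f\|_n}.
\end{equation}
For each fixed $g\in\HH$, we have $\E D(g^*)\le\E D(g)\le\int(g-r)^2dP+\nu\|g\|_\HH^2$. Since $\nu\to0$, $r$ is bounded and $\HH$ is dense in $L^2(P)$, it follows that $\E D(g^*)\to0$.

\medskip\noindent\textbf{Step 3: two second moments bound $Z$.}
Take $J$ from Lemma \ref{decay} and set
\[
t=\nu+\beta_J/J,\qquad a_j=\frac{\mu_j}{\mu_j+t},\qquad \|f\|_t^2=\int f^2dP+t\|f\|_\HH^2 .
\]
Then $\sum_ja_j\le J+\beta_J/t\le2J$, and $\sum_jf_j^2/a_j\le\|f\|_t^2$ by Lemma \ref{mercer}. Expanding $f=\sum_jf_j\phi_j$ and applying the Cauchy--Schwarz inequality, we obtain, almost surely and for all $f\in\HH$,
\begin{align*}
|\Pn(\xi f)|&\le U\|f\|_t, & U^2&=\sum_ja_j\{\Pn(\xi\phi_j)\}^2,\\
|(\Pn-\E)(\delta f^2)|&\le W\|f\|_t^2, & W^2&=\sum_{j,k}a_ja_k\{(\Pn-\E)(\delta\phi_j\phi_k)\}^2 .
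\end{align*}
Now $\E(\xi\mid X)=0$ and $\E(\xi^2\mid X)=r\le1/c$, while [A1] gives $\E(\phi_j^2\phi_k^2)\le\rho^4$. Thus
\[
\E U^2\le\frac{2J}{cn},\qquad \E W^2\le\frac{4\rho^4J^2}{n}\to0 .
\]
In particular, $W\le c/2$ with probability tending to one. On this event, since $t\ge\nu$ and $c\le\pi\le1$,
\[
\frac t\nu\|f\|_n^2\ \ge\ \Pn(\delta f^2)+t\|f\|_\HH^2\ \ge\ (c-W)\|f\|_t^2\ \ge\ \frac c2\|f\|_t^2 ,
\]
and so $Z^2\le2tU^2/(c\nu)$. By \eqref{tail},
\[
Z^2=O_p\Big(\frac{tJ}{\lambda}\Big)=O_p\Big(\frac Jn+\frac{\beta_J}{\lambda}\Big)=o_p(1).
\]
Together with \eqref{one} and \eqref{two}, this proves \eqref{lin}.

Finally, $\wt\theta_I$ is an average of independent copies of $m+\delta\varepsilon/\pi$, which has mean $\theta$ and variance $\sigma^2<\infty$. The central limit theorem and \eqref{lin} give the two limit laws. \qed

\subsection*{B. Proof of Theorem \ref{counter}}
\renewcommand{\theequation}{B.\arabic{equation}}
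\setcounter{equation}{0}

Put $h=n^{-1/d}$, so that $\lambda=O(h^{2\ell-d})$, and let $n$ be large. The fit has the form $\wh m(x)=\sum_iw_i(x)y_i$, where $w(x)$ minimizes
\[
R_x(w)=\Big\|K(\cdot,x)-\sum_iw_iK(\cdot,x_i)\Big\|_\HH^2+\lambda|w|^2
\]
over vectors $w$ supported on the respondents. Indeed, the normal equations of this problem are those that define the KRR weights. The function $w(\cdot)$ depends only on the indicators $\delta_i$ and the covariates of the respondents. Denote these data by $\mathcal G$.

\medskip\noindent\textbf{Step 1: the weights reproduce point values.}
Let $q$ be the dimension of the polynomials of degree less than $\ell$. Fix $q$ disjoint small balls in $[0,1]^d$ around a set of points at which interpolation by these polynomials is uniquely solvable. If the balls are small enough, the same holds for any choice of one point from each ball, with Lagrange polynomials uniformly bounded on the cube.

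Given $x$, map this configuration onto a cube $Q\subset[0,1]^d$ of side $bh$ containing $x$. With probability at least $1-q\exp(-vb^d/2)$, every ball contains a respondent, where $v$ is the smallest volume of the original balls. Fix $b$ so that this probability is at least $0.9$. On this event, let $w$ be the Lagrange weights at $x$ for one respondent from each ball. They are bounded and reproduce the polynomials, so \eqref{BH} gives $|f(x)-\sum_iw_if(x_i)|\le Ch^{\ell-d/2}\|f\|_\HH$ for all $f\in\HH$. Hence $R_x\{w(x)\}\le R_x(w)\le Ch^{2\ell-d}$. For each $x$, therefore, with probability at least $0.9$,
\begin{equation}\label{rep}
\Big|f(x)-\sum_iw_i(x)f(x_i)\Big|\le Ch^{\ell-d/2}\|f\|_\HH\qquad(f\in\HH).
\end{equation}

\medskip\noindent\textbf{Step 2: distant points have different weights.}
Let $\psi$ be a smooth function supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Put $f(z)=\psi\{(z-x)/(Bh)\}$. Then $\|f\|_\HH\le C(Bh)^{d/2-\ell}$ when $Bh\le1$. Since $\ell>d/2$, we can fix $B$ so large that the right side of \eqref{rep} is at most $1/4$. If $|x-x'|>Bh$ and \eqref{rep} holds at both $x$ and $x'$, then
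\[
\sum_i\{w_i(x)-w_i(x')\}f(x_i)\ge1/2 .
\]
By Markov's inequality, $\sum_if(x_i)^2\le10(2B)^d$ with probability at least $0.9$. The Cauchy--Schwarz inequality now shows that, with probability at least $0.7$,
\begin{equation}\label{sep}
|w(x)-w(x')|^2\ge\kappa:=\{40(2B)^d\}^{-1}.
\end{equation}
Let $p(\mathcal G)$ be the conditional probability of \eqref{sep} when $x$ and $x'$ are new independent uniform points. Since $Bh\to0$, we have $\E p(\mathcal G)\ge0.6$ for large $n$.

\medskip\noindent\textbf{Step 3: redrawing the nonrespondents.}
Replace the covariate $x_j$ of each of the $n_0$ nonrespondents by an independent uniform point $x_j'$, and call the resulting estimator $\wh\theta_I'$. This changes neither the law of the sample nor the value of $\wt\theta_I=2\Pn(\delta y)$. So \eqref{lin} would imply that
\[
\Delta:=n(\wh\theta_I-\wh\theta_I')=\sum_{j:\delta_j=0}\sum_ib_{ij}y_i,
\qquad b_{ij}=w_i(x_j)-w_i(x_j'),
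\]
is $o_p(n^{1/2})$.

Let $N$ count the nonrespondents whose pair $(x_j,x_j')$ satisfies \eqref{sep}. Then
\[
\E N=\E\{n_0p(\mathcal G)\}\ge0.3n-\E|n_0-n/2|\ge n/4 .
\]
Since $N\le n$, we get $\Pr(N\ge n/8)\ge1/8$.

Exchanging $x_j$ and $x_j'$ preserves the joint law. Hence $\Delta$ has the law of $\sum_{i,j}b_{ij}y_i\tau_j$, where the $\tau_j$ are new independent random signs. Given the $b_{ij}$, this sum has second moment $A=\sum_{i,j}b_{ij}^2\ge\kappa N$. Its fourth moment is at most $9A^2$, by applying $\E(\sum_jc_j\tau_j)^4\le3(\sum_jc_j^2)^2$ first in $\tau$ and then, with the Cauchy--Schwarz inequality, in $y$. By the Paley--Zygmund inequality, its square is at least $A/2$ with conditional probability at least $1/36$. Thus $\Pr(\Delta^2\ge\kappa n/16)\ge1/288$ for all large $n$, and \eqref{lin} fails.

\medskip\noindent\textbf{Step 4: the assumptions.}
[A2]--[A4] are immediate. The norm \eqref{pure} is equivalent to the usual Sobolev norm on the cube (Smith, 1961). Its Mercer basis consists of the $d$-fold products of the $L^2$-normalized solutions of
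\[
(-1)^\ell u^{(2\ell)}=\omega^{2\ell}u,\qquad u^{(k)}(0)=u^{(k)}(1)=0\quad(\ell\le k<2\ell),
\]
as integration by parts in each coordinate shows. For [A1], it suffices to show that these solutions stay uniformly bounded as $\omega\to\infty$.

Write $u=\sum_\zeta c_\zeta e_\zeta$, summing over the roots of $\zeta^{2\ell}=(-1)^\ell$. Here $e_\zeta(x)=e^{\omega\zeta x}$ if $\operatorname{Re}\zeta\le0$, and $e_\zeta(x)=e^{\omega\zeta(x-1)}$ otherwise, so that $|e_\zeta|\le1$. The roots are $\pm\mathrm i$ and $\ell-1$ further roots in each open half plane. The boundary conditions at $0$ with $\ell\le k\le2\ell-2$ form an invertible Vandermonde system for the $c_\zeta$ with $\operatorname{Re}\zeta<0$. Its right side is $O(|c_{\mathrm i}|+|c_{-\mathrm i}|)+o(\max_\zeta|c_\zeta|)$. The conditions at $1$ give the same for $\operatorname{Re}\zeta>0$. Hence $\max_\zeta|c_\zeta|\le C(|c_{\mathrm i}|+|c_{-\mathrm i}|)$ for large $\omega$.

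In $L^2[0,1]$, the functions $e_{\pm\mathrm i}$ are asymptotically orthonormal and the other $e_\zeta$ tend to zero. So $\int u^2=1$ forces $|c_{\mathrm i}|^2+|c_{-\mathrm i}|^2\to1$, and $\sup|u|\le C$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Birman, M. S. and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik} 2, 295--317.
\item Brenner, S. C. and L. R. Scott (2008). \emph{The Mathematical Theory of Finite Element Methods} (3rd ed.). Springer.
\item Bruns-Smith, D., O. Dukes, A. Feller, and E. L. Ogburn (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.
\item Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{Conference on Learning Theory}.
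\item Caponnetto, A. and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics} 7, 331--368.
\item Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \emph{Journal of the American Statistical Association} 89, 81--87.
\item Han, F. and P. Ding (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item Hirshberg, D. A., A. Maleki, and J. R. Zubizarreta (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296. Our comparison refers to the January 2019 version.
\item Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.
\item Mou, W., P. Ding, M. J. Wainwright, and P. L. Bartlett (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
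\item Rakhlin, A. and X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{Conference on Learning Theory}.
\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\item Smith, K. T. (1961). Inequalities for formally positive integro-differential forms. \emph{Bulletin of the American Mathematical Society} 67, 368--370.
\item Steinwart, I. and A. Christmann (2008). \emph{Support Vector Machines}. Springer.
\item Wang, H. and J. K. Kim (2021a). Statistical inference after kernel ridge regression imputation under item nonresponse. arXiv:2102.00058.
\item Wang, H. and J. K. Kim (2021b). Statistical inference using regularized M-estimation in the reproducing kernel Hilbert space for handling missing data. arXiv preprint, July 2021.
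\item Zhang, Y., J. Duchi, and M. Wainwright (2013). Divide and conquer kernel ridge regression. \emph{Conference on Learning Theory}.
\end{list}

\end{document}
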